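# Which Priors Can Be Minimized on an Image? Two Dichotomies and an Undecidability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kolmogorov and Zabih showed that a binary energy with terms of at most three variables is graph-representable exactly when it is regular, and that any non-regular pairwise term leads to an NP-hard problem. Their hardness proof chooses where the terms go. In vision the prior is fixed and repeated at every pixel, and the input supplies only the data terms and perhaps some weights. We ask which priors can be minimized exactly in this setting, and prove three results.

First, for binary pairwise priors with input weights there is a decidable dichotomy: graph cuts and dynamic programming solve the problem, or it is NP-hard. Second, and this is the main result, no such classification exists for terms of three variables when a pixel may carry several binary variables. Assuming $\mathsf P\ne\mathsf{NP}$, tractability is then undecidable, and some priors are neither tractable nor NP-hard. This holds with or without weights, for finite-valued priors that couple only adjacent pixels. Third, with one variable per pixel and no weights, there is a decidable dichotomy for any number of labels and terms of any order, provided that the outermost interactions never switch off. This case includes all metric priors.

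## 1 Introduction and summary of results

An energy function in early vision usually has two parts. The data terms score each variable separately and change from one image to the next. The prior scores small groups of nearby variables. It is designed once and then applied at every position [5, 10]. Its designer needs to know whether this prior can be minimized efficiently for all data terms.

Kolmogorov and Zabih [18] gave the standard test. For binary energies with terms of at most two or three variables, the classes $\mathcal F^2$ and $\mathcal F^3$, regularity is necessary and sufficient for a graph construction. They also proved that a single non-regular pairwise term, applied along an arbitrary graph, gives an NP-hard problem. Later work extended this to a dichotomy for every finite set of finite-valued terms [6, 19, 24]. With arbitrary data terms, the boundary does not move when the instances are required to be planar [8].

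These hardness theorems all let the reduction arrange the terms. A fixed prior has already arranged them, and the arrangement matters. A penalty for equal binary labels is not regular, yet on the 4-neighbor grid it becomes regular after the variables are complemented in a checkerboard pattern. A prior may also contain the parts of a hardness gadget without offering any way to connect them. We show that the existence of such connections can depend on an arbitrary computation.

Several translation-invariant problems are known to be undecidable, including tiling the plane [2], snake tilings [16] and the spectral gap [7]. Tiling a square of given size can also be hard [12]. Our question differs because the data terms are arbitrary and can overrule any finite penalty. The prior therefore cannot force the pixels to form a valid tiling, and an algorithm must handle the invalid configurations as well.

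Two other results are close in spirit. Bodirsky and Grohe [4] obtained constraint problems of intermediate complexity from infinite templates and from specially defined classes of instances. Here the entire problem is specified by a finite list of local terms. A recent preprint [27] shows that tractability is undecidable for planar counting problems.

### 1.1 Summary of results

For a prior $\Phi$, let $\mathrm{MIN}(\Phi)$ be the minimization problem whose input is the data terms. In $\mathrm{WMIN}(\Phi)$ the input also gives each term of the prior a non-negative weight. A pixel may carry several variables, called *channels*, as it does in models with line processes [10] or with one binary variable per disparity [17].

1. **Binary priors in $\mathcal F^2$.** For any number of channels, $\mathrm{WMIN}(\Phi)$ is solvable by graph cuts and dynamic programming or is NP-hard. The criterion is decidable (theorem 4.2).

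2. **Binary priors in $\mathcal F^3$.** With several channels, the running time of any Turing machine can be built into a prior (theorem 5.1). Hence no algorithm separates the priors that are solvable with linearly many operations from the NP-hard ones (theorem 5.2). If $\mathsf P\ne\mathsf{NP}$, tractability is $\Sigma^0_2$-complete and some priors have intermediate complexity (theorem 5.3). These results apply to both MIN and WMIN.

3. **Priors with one channel.** Under a non-degeneracy condition that we call *firmness*, $\mathrm{MIN}(\Phi)$ is NP-hard unless the prior is one-dimensional or becomes submodular after the labels are reordered (theorem 5.6). The number of labels, the order of the terms and the dimension of the image are arbitrary.

For weighted binary priors, the first two results locate the limit of classification exactly: it is possible for pairs and, if $\mathsf P\neq\mathsf{NP}$, impossible for triples.

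The priors in the second result are artificial, and their number of channels depends on the machine. We do not classify MIN for one-channel priors that are not firm, or for pairwise priors with several channels.

### 1.2 Organization

Section 2 reviews regularity, and section 3 defines our problems. Section 4 treats $\mathcal F^2$, and section 5 treats more general priors. Section 6 presents the two gadgets behind the results. The theorems are proved in section 7. The appendix lists the variables and terms of the main construction.

## 2 Overview of regularity

For a function $t$ of two binary variables, put
$$\pi(t)=t(0,0)-t(0,1)-t(1,0)+t(1,1).$$
Then $t(x,y)$ equals $\pi(t)\,xy$ plus functions of one variable. The term is *regular* if $\pi(t)\le0$. A function of more variables is regular if it gives a regular term whenever all but two variables are fixed. Every regular function in $\mathcal F^3$ can be minimized by one graph cut [18].

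The *signed graph* of a pairwise energy has a vertex for each variable and an edge for each term with $\pi\ne0$. The edge is positive if $\pi<0$ and negative if $\pi>0$. The sign of a path or cycle is the product of the signs of its edges. Two parallel edges count as a cycle. Complementing a variable changes the signs of the edges at its vertex. All edges can be made positive in this way exactly when there is no negative cycle [14].

We call the following problem GRID: given a function in $\mathcal F^2$ on the $k\times k$ grid with 4-neighbor terms, compute its minimum. We call $k$ the *size* of the instance. GRID is NP-hard; compare [1]. Indeed, independent set is NP-hard on planar graphs of maximum degree three [9], and it is a minimization problem in $\mathcal F^2$. A subdivision of such a graph can be drawn in a grid in polynomial time [26]. Heavy equality terms then carry each variable along the subdivided edges.

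All reductions in this paper are polynomial-time Turing reductions. We write $\bar x=1-x$.

## 3 Energy functions on images

**Definition 3.1** *A* prior *$\Phi$ consists of a finite label set $L$ containing $0$, a number $c$ of channels, and a finite list of integer-valued functions. Each function depends on finitely many of the variables $x_{p,i}\in L$, where $p\in\mathbb Z^2$ is a pixel and $1\le i\le c$. The* terms *of $\Phi$ are all translates of these functions. The* order *of $\Phi$ is the largest number of variables in a term. The prior is* binary *if $L=\{0,1\}$.*

On an $n\times n$ image we consider the energy
$$E(x)=\sum_v D_v(x_v)+\sum_t w_t\,t(x). \tag{1}$$
The first sum runs over the variables of the image. The second runs over the terms that contain at least one of them. Variables outside the image have the label $0$.

**Definition 3.2** *The problem $\mathrm{WMIN}(\Phi)$ is to compute the minimum of (1), given $n$, data terms $D_v:L\to\mathbb Q$ and rational weights $w_t\ge0$. The problem $\mathrm{MIN}(\Phi)$ is the special case in which all weights are $1$.*

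Large data terms can fix a variable or restrict it to two labels. In particular, an algorithm for the minimum also yields a minimizer. Data terms can also cancel any unwanted function of one variable. To *eliminate* a variable means to minimize over it, leaving a function of the others.

Spreading the channels of each pixel over $c$ consecutive pixels turns a prior with $c$ channels into a periodic prior on an ordinary image. Our results on several channels can also be read in this way.

## 4 Priors in the class $\mathcal F^2$

Let $\Phi$ be a binary prior of order two, and let $G$ be the infinite signed graph of all its terms.

**Definition 4.1** *A component $Q$ of $G$ is* wide *if two linearly independent translations map it to itself. A vertex of a wide component $Q$ is* pendant *if it lies in a finite component of $Q-w$ for some vertex $w$. The* core *of $\Phi$ is the subgraph induced by the non-pendant vertices of the wide components.*

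**Theorem 4.2 (pairwise dichotomy)** *Let $\Phi$ be a binary prior of order two, with any number of channels. If its core has no negative cycle, then $\mathrm{WMIN}(\Phi)$ is solvable in polynomial time by graph cuts and dynamic programming. Otherwise $\mathrm{WMIN}(\Phi)$ is NP-hard. An algorithm can decide which case holds.*

### 4.1 Example: repulsive neighbors

Take one channel and the term $x_px_q$ for each pair of neighbors. All edges are negative. With the 4-neighborhood every cycle has even length, so the problem is tractable. With the 8-neighborhood the core contains triangles, so the problem is NP-hard. The two priors use the same term and differ only in where it is applied.

## 5 More general classes of priors

### 5.1 The class $\mathcal F^3$

Call a prior a *local cubic prior* if it is binary, has order at most three, and each of its terms lies within one pixel or two 4-adjacent pixels.

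Let $M$ be a deterministic Turing machine with one tape, infinite to the right. Let $T(k)\in\{1,2,\ldots,\infty\}$ be its running time on the input $1^k$. An input to the problem $\mathrm{GRID}_M$ consists of a GRID instance of size $k$ and a number $m$, written in unary, such that
$$k\le m\qquad\text{and}\qquad T(k)<m.$$
The task is to solve the GRID instance. Thus $M$ determines how much padding an instance of each size must carry.

**Theorem 5.1 (realization)** *From $M$ one can compute a local cubic prior $\Phi_M$, with a number of channels depending on $M$, such that $\mathrm{MIN}(\Phi_M)$, $\mathrm{WMIN}(\Phi_M)$ and $\mathrm{GRID}_M$ are polynomial-time equivalent.*

This has the following consequences.

**Theorem 5.2 (undecidability)** *From a Turing machine $M_0$ one can compute a local cubic prior $\Phi$, with several channels, that has these properties.*

- *If $M_0$ halts on the empty tape, then $\mathrm{MIN}(\Phi)$ is NP-hard.*
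- *Otherwise $\mathrm{WMIN}(\Phi)$ is solvable with $O(n^2)$ arithmetic operations. It is also solvable by a local elimination step followed by two graph cuts.*

**Theorem 5.3 (no dichotomy)** *Assume $\mathsf P\ne\mathsf{NP}$, and consider local cubic priors with any number of channels.*

*(a) For one such prior, $\mathrm{MIN}(\Phi)$ is neither solvable in polynomial time nor NP-hard.*

*(b) The set of such priors for which $\mathrm{MIN}(\Phi)$ is solvable in polynomial time is $\Sigma^0_2$-complete.*

*Both statements also hold for $\mathrm{WMIN}$.*

By part (b), neither the tractable priors nor the intractable ones are recursively enumerable. So, if $\mathsf P\ne\mathsf{NP}$, no system of finite, checkable certificates covers either class.

### 5.2 Priors with one channel

Now let $c=1$, with any label set and any order. In this subsection the pixels may form $\mathbb Z^d$ for any fixed $d$, and an image is a cube of side $n$.

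A *pair* will mean an ordered pair of distinct labels. Let $p\ne q$ be pixels, let $A=(a,a')$ and $B=(b,b')$ be pairs, and let $z$ be a labeling of all other pixels. Define
$$\pi_{p,q}(A,B;z)=\sum_t\big[t(a,b,z)-t(a,b',z)-t(a',b,z)+t(a',b',z)\big].$$
Here the first two arguments are the labels of $p$ and $q$, and the sum runs over the terms that contain both pixels.

We say that $p$ and $q$ *interact* if this number is non-zero for some $A,B,z$. Let $S$ be the set of offsets $q-p$ of interacting pixels. It is finite, and $S=-S$. A *corner* is a vertex of the convex hull of $S$.

**Definition 5.4** *The prior is* firm *if for every corner $u$, every $z$ and every pair $A$, there is a pair $B$ with $\pi_{0,u}(A,B;z)\ne0$.*

Every binary pairwise prior with one channel is firm. So is every pairwise prior whose terms satisfy $V(a,a)=0<V(a,b)$ for $a\ne b$, as the choice $B=A$ shows. Moreover, every one-channel prior is arbitrarily close, up to scale, to a firm one. Multiply it by a large integer $K$ and add one Potts term $[x_p\ne x_{p+u}]$ for each two opposite corners $\pm u$. Then $\pi_{0,u}(A,A;z)\equiv-2\pmod K$.

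**Definition 5.5** *The prior is* regularizable *if there are a linear order on $L$ and a homomorphism $\chi$ from the group generated by $S$ to $\{\pm1\}$ such that*
$$\chi(s)\,\pi_{0,s}(A,B;z)\le0$$
*for all $s\in S$, all $z$ and all increasing pairs $A,B$.*

Both definitions can be checked by a finite search.

**Theorem 5.6 (one-channel dichotomy)** *Let $\Phi$ be a firm prior with one channel.*

*(a) If $S$ is contained in a line, then $\mathrm{MIN}(\Phi)$ is solvable in polynomial time by dynamic programming.*

*(b) If $\Phi$ is regularizable, then $\mathrm{MIN}(\Phi)$ is solvable in polynomial time by submodular minimization. One graph cut suffices if $\Phi$ is pairwise, or binary of order three.*

*(c) In every other case $\mathrm{MIN}(\Phi)$ is NP-hard.*

### 5.3 Examples: metrics and matchings

Expansion moves [5] apply when the smoothness term is a metric $V$. Use the same integer-valued metric for all neighbors, on any translation-invariant neighborhood system whose offsets do not lie in a line. This prior is firm.

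Suppose that it is regularizable. Taking $A=B$ gives $\chi=1$. For $a<b<c$, taking $A=(a,b)$ and $B=(b,c)$ gives $V(a,b)+V(b,c)\le V(a,c)$. The triangle inequality forces equality, so $V(a,b)=|f(a)-f(b)|$ for some $f:L\to\mathbb Z$. Conversely, these line metrics are regularizable. Every other metric therefore gives an NP-hard problem, even on the full grid with uniform weights.

Firmness cannot be omitted from theorem 5.6 unless $\mathsf P=\mathsf{NP}$. Take the label $0$ and four arrows, and give energy $-1$ to adjacent pixels that point at each other. Normalize each data term to have minimum zero. Give each grid edge a profit of $1$ minus the data costs of its two arrows. The minimum energy is minus the largest profit of a matching, so the problem is tractable. However, the prior is not regularizable. That would require the indicators of all four arrows to be monotone in one order, and only the first and last labels have monotone indicators.

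## 6 Example constructions

Our first gadget uses data terms to tune a coupling whose coefficients are fixed.

**Lemma 6.1 (tuning)** *Let binary variables $y_0,\ldots,y_l$, with $l\ge2$, be joined in a path by terms with $|\pi|\ge1$. Let $\sigma$ be the sign of the path. For every rational $\gamma\in[0,1]$ one can choose data terms so that eliminating $y_1,\ldots,y_{l-1}$ leaves $-\sigma\gamma\,y_0y_l$ plus a constant.*

Proof: Complement some of $y_1,\ldots,y_l$ and cancel unary terms, so that the $i$th term becomes $-J_iy_{i-1}y_i$ with $J_i\ge1$. The last variable is complemented exactly when $\sigma=-1$. For $0\le\gamma\le\min(J,J')$ we have
$$\min_{y\in\{0,1\}}\;y\,(J+J'-\gamma-Jy'-J'y'')=-\gamma\,y'y''.$$
Apply this identity to $y_1,\ldots,y_{l-1}$ in turn.The second gadget is where terms of three variables matter. It offers two connections and lets the data terms choose one of them. No choice of data terms makes the two connections interact.

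A *switch* has two private variables $r,r'$ and the four terms
$$rr'\alpha,\qquad rr'\alpha',\qquad \bar r\bar r'\beta,\qquad \bar r\bar r'\beta'. \tag{2}$$
Here $\alpha,\alpha',\beta,\beta'$ are other binary variables or their complements. We call $(\alpha,\alpha')$ and $(\beta,\beta')$ the two *sides* of the switch.

**Lemma 6.2 (switch)**

*(a) For any data terms on $r,r'$ and any non-negative weights on (2), eliminating $r,r'$ leaves a function of one side alone.*

*(b) With unit weights, data terms can make this function equal to $-\bar\alpha\bar\alpha'$, to $-\bar\beta\bar\beta'$, or to $0$.*

Proof: Let $d_{rr'}$ be the sum of the two data terms. Then
$$d_{01}+d_{10}=d_{00}+d_{11}.$$
Elimination leaves
$$\min\{d_{01},\ d_{10},\ d_{11}+X,\ d_{00}+Y\},$$
where $X\ge0$ depends only on the first side and $Y\ge0$ only on the second. If $d_{11}\le d_{00}$, then $\min(d_{01},d_{10})\le d_{00}$, so the last entry can be dropped. Otherwise the third entry can be dropped. This proves (a).

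For (b), fix $r=1$ and use the data term $-r'$. What remains is $\min(0,\alpha+\alpha'-1)=-\bar\alpha\bar\alpha'$. The other side is symmetric. Fixing $r\ne r'$ gives zero.

## 7 Proofs

Section 7.1 proves the pairwise dichotomy. Sections 7.2 and 7.3 prove the realization theorem, and section 7.4 derives its consequences. Section 7.5 proves the one-channel dichotomy.

### 7.1 Proof of the pairwise dichotomy

Two vertices in the same channel and the same component $Q$ differ by a translation that preserves $Q$. Hence $Q$ has finitely many vertices up to the translations that preserve it. There are also at most $c$ components up to translation.

If $Q$ is not wide, it lies within bounded distance of a line. Ordering its vertices along that line gives bounded bandwidth, so dynamic programming applies to all its finite subgraphs.

If $Q$ is wide, it is invariant under $g\mathbb Z^2$ for some $g\ge1$. Choose a vertex $o$ and paths from $o$ to $o+(g,0)$ and to $o+(0,g)$. Their translates by $g\mathbb Z^2$ form a *mesh* of connected rows and columns. Every vertex of $Q$ is joined to the mesh by a path of bounded length. It follows that, for each $w$, one component of $Q-w$ contains all but finitely many vertices. By periodicity, the number of remaining vertices is bounded.

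**The algorithm.** Suppose that the core has no negative cycle. Consider a block, that is, a maximal connected subgraph without a cut vertex, of the part of $G$ inside the image. There are three cases.

- If the block has no negative cycle, a graph cut minimizes it.
- If it lies in a component that is not wide, dynamic programming minimizes it.
- Otherwise it contains a pendant vertex, lying in a finite component $K$ of some $Q-w$. The block is then contained in $K\cup\{w\}$, so it has bounded size.

Each method allows arbitrary data terms. Minimize a leaf block for both values of its cut vertex, replace it by a data term on that vertex, and repeat. This treatment of blocks is standard; see [11] for a related use.

**Hardness.** Let $C$ be a negative cycle in the core, lying in the component $Q$. From the mesh row through $o$, take an infinite connected left part $A$ and an infinite connected right part $B$. If both begin far enough from $o$, they are disjoint from each other and from $C$. Moreover, $C$ can then reach either part without meeting the other.

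Contract $A$ and $B$ to two vertices. We claim that two disjoint paths join $C$ to these two vertices. If not, Menger's theorem gives one vertex $w$ that meets all such paths. It cannot be a contracted vertex, by the preceding paragraph. Thus $C-w$ is separated from the infinite set $A$ in $Q-w$. Its vertices are pendant, a contradiction.

Going around $C$ in the two possible ways now gives two paths from $A$ to $B$. They have the same ends and opposite signs, and their inner vertices avoid $A\cup B$. Call their union a *horizontal connector*. The same argument for a mesh column gives a *vertical connector*.

Let $N$ be a large constant multiple of $g$. Translate the horizontal connector by each vector $(2iN+N,\,2jN)$, and the vertical connector by each vector $(2iN,\,2jN+N)$. At $o+(2iN,2jN)$, form a cross from the mesh row and column, ending each arm where the corresponding translate of $A$ or $B$ ends. For large $N$ these crosses are disjoint connected sets. The connectors are disjoint from one another and meet the crosses only at their ends.

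Take a GRID instance and scale it so that its pairwise coefficients have absolute value at most one. Use one cross for each of its variables. Put large weights on a spanning tree of the cross. Together with suitable data terms, these force every variable in the cross to equal a representative variable or its complement.

In each connector, give weight one to the path with the required sign and tune it by lemma 6.1. Give all unused terms weight zero. This reproduces the GRID instance, up to a constant, on an image of side $O(k)$.

**Decidability.** Form the finite quotient graph whose vertices are the channels. Label each oriented edge by its displacement and its sign. The closed walks at a vertex give a subgroup of $\mathbb Z^2\times\{\pm1\}$, and a spanning tree gives generators for it. The corresponding component of $G$ is wide exactly when the projection of this subgroup to $\mathbb Z^2$ has rank two. It has a negative cycle exactly when the subgroup contains $(0,-1)$. Both conditions are decided by integer linear algebra. The second test applies equally to the core, so it remains to find the pendant channels.

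Let $F(w)$ be the union of the finite components of $Q-w$. It contains no translate $w'$ of $w$. Otherwise $F(w')$ would be a proper subset of $F(w)$, although the two sets are translates. The infinite component does contain a translate of $w$. We can therefore explore each component of $Q-w$ until we exhaust it or find such a translate. Doing this for one $w$ in each channel finds all pendant channels.

### 7.2 An automaton that inspects pictures

We turn to theorem 5.1. The data terms will choose a picture by setting switches. The couplings that survive will follow the moves of a finite automaton on that picture. The picture need not be valid, but a connection between two branch points will survive only if the automaton verifies the region between them.

A *picture* assigns a symbol from a finite alphabet to every pixel of $\mathbb Z^2$.

**Definition 7.1** *An $m\times m$ block of a picture is a* room *if the following conditions hold for some $k$ with $1\le k\le m$ and $T(k)<m$.*

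- *Four flags at each pixel record whether it lies in the left column, right column, bottom row or top row of the block.*
- *For $0\le t<m$, row $t$ records the first $m$ tape cells of $M$ after $t$ steps on input $1^k$. The state is written at the head position. A halted configuration is repeated.*
- *Exactly one pixel carries a token. Its position $(i,j)$ relative to the lower left corner satisfies $0\le i,j<k$.*

The alphabet depends only on $M$. Because of the flags, a pixel is the lower left corner of at most one room.

We use a walking automaton in the sense of Blum and Hewitt [3]. A transition reads the symbol at the current pixel, changes the state, and either moves to a 4-neighbor or stays in place. One state, written $*$, is distinguished. A *run* is a non-empty sequence of transitions that begins and ends in state $*$ and does not use $*$ in between.

**Lemma 7.2** *From $M$ one can compute an automaton with the following property on every picture. There is a run from $p$ to $p'$ if and only if, for some $e\in\{(1,0),(0,1)\}$:*

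- *$p$ is the lower left corner of a room, say of side $m$ and with token $(i,j)$; and*
- *$p'=p+me$, and $p'$ is the lower left corner of a room of side $m$ with token $(i,j)+e$.*

*The automaton is deterministic apart from choosing $e$ in state $*$, and no transition goes directly from $*$ to $*$. A run stays inside its two rooms. Its intermediate states record $e$ and which of the two rooms it is in.*

Proof: Whenever a test fails, the automaton stops without returning to $*$.

To test a room, it starts at a pixel with the left and bottom flags and scans row by row, up to the right and top flags. It checks that the left and right flags are constant along columns and that the bottom and top flags are constant along rows. It also checks that the left and bottom flags occur only in the first column and the first row. This verifies a correctly flagged rectangle. A diagonal walk verifies that it is a square.

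Further scans check that the bottom row is an initial configuration, that each later row follows from the one below, and that the top row is halted. They also check that there is exactly one token. Each check needs only finite memory, since a tape cell is determined by three cells of the preceding row.

To test $i<k$, walk down from the token and look for an input symbol in the bottom row. To test $j<k$, walk left from the token to the boundary, then diagonally down and right to the bottom row, and do the same.

Now let $e=(1,0)$; the other case is symmetric. Test the room at $p$, and then the room that begins immediately to the right of its bottom row. Walk up their common side to check that they have equal height. Walk right from the first token to check that the second token is in the same row.

To compare the columns, go from the first token to the bottom row, and walk diagonally up and right to the top row. This moves $m-1$ columns to the right. Take two more steps to the right, failing if they would leave the second room, and look down the column for the second token. Finally go to the lower left corner of the second room and enter $*$. The flags let the automaton keep track of which room it occupies.

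### 7.3 Constructive proof of the realization theorem

**The prior.** Form a directed graph whose vertices are the pairs (pixel, state). Call the vertices with state $*$ *junctions*. For each transition and each pixel, add two parallel arcs, one marked positive and one negative. Each arc remembers the symbol that it reads at its tail.

Two distinct arcs *conflict* in either of these cases:

1. Their tails are at the same pixel, and they read different symbols.
2. They have a common tail or a common head that is not a junction.

Each arc is in finitely many conflicts, and it always conflicts with its parallel copy.

Give every vertex a binary variable. For an arc $f$, number its conflicts $1,\ldots,l$ and form a chain $y_{f,0},\ldots,y_{f,l}$. The first entry is the variable of the tail. The last is the variable of the head, complemented if $f$ is negative. The other entries are new variables at the pixel of the tail.

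For each conflict, add one switch. If the conflict is number $i$ for $f$ and number $j$ for $f'$, the sides of the switch are
$$(y_{f,i-1},\,y_{f,i})\qquad\text{and}\qquad(y_{f',j-1},\,y_{f',j}).$$
Place its two private variables at the common pixel of the tails, if there is one, and otherwise at the pixel of the common head.

Make all these choices in a translation-invariant way. This is possible because no translation exchanges two distinct arcs. Each pixel receives finitely many variables. The terms of all the switches form the prior $\Phi_M$. Each term lies within the two end pixels of one arc, so $\Phi_M$ is a local cubic prior.

**Reduction from $\mathrm{WMIN}(\Phi_M)$ to $\mathrm{GRID}_M$.** Take arbitrary data terms and weights. Eliminate the private variables of each switch in the image. By lemma 6.2(a), the result is a pairwise term on one of its two chains. We say that the arc of this chain *wins* the conflict. A switch outside the image contributes only unary terms, because its private variables are fixed.

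Let $F$ be the set of arcs that have both ends in the image and win all their conflicts. Eliminate the inner variables of every chain. An arc of $F$ leaves a pairwise term between its ends. Every other arc leaves only unary terms, since its chain has a missing link or a fixed end. We now have a pairwise energy on the graph $F$.

No two arcs of $F$ conflict. By rule 1, the symbols that they read agree with a single picture. Fill the unread pixels with any fixed symbol. By rule 2, a vertex that is not a junction has at most one entering arc and at most one leaving arc in $F$. So $F$ splits into pieces that meet only at junctions, of three kinds:

- directed cycles containing no junction;
- directed paths with at most one junction, which is then an end;
- runs of the automaton on the picture.

Eliminate all variables other than the junctions, by dynamic programming along these pieces. The first two kinds leave constants or unary terms. Each run leaves a pairwise term between two junctions.

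Consider a connected component of what remains. An isolated junction is minimized directly. Otherwise lemma 7.2 shows that all its junctions are corners of rooms with the same side $m$, and $m\le n$. If the junction at $p$ has token $(i,j)$, then
$$p-m\,(i,j)$$
is constant throughout the component. Different junctions therefore have different tokens, and adjacent junctions have adjacent tokens.

Let $k$ be the largest input length among these rooms. The tokens embed the component in the $k\times k$ grid, with $k\le m$ and $T(k)<m$. One call to $\mathrm{GRID}_M$ minimizes it.

**Reduction from $\mathrm{GRID}_M$ to $\mathrm{MIN}(\Phi_M)$.** Take an instance with parameters $k$ and $m$. Scale it so that its pairwise coefficients have absolute value at most one. Fill an image of side $km$ with $k^2$ rooms, each recording the computation on $1^k$. Put the token of room $(i,j)$ at position $(i,j)$.

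By lemma 7.2 there is one run for each edge of the $k\times k$ grid. A run cannot repeat a vertex, because it is deterministic and terminates. Different runs share only junctions, because an intermediate pixel and state determine the direction $e$ and the starting room. Hence the arcs of all the runs are free of conflicts, provided that we choose one of the two parallel arcs for each transition. Make these choices so that each run has the sign required for its grid edge.

Use lemma 6.2(b) to set each switch in the image in favor of its chosen arc, if it has one, and to zero otherwise. Cancel the unary terms that come from outside the image. Each run now gives a path of terms with $|\pi|=1$ and the required sign. Tune these paths by lemma 6.1, and put the unary terms of the instance on the junctions. The resulting minimum equals the required one up to a known constant.

Since MIN is a special case of WMIN, theorem 5.1 follows.

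### 7.4 Undecidability and intermediate complexity

**Proof of theorem 5.2.** Let $M$ erase its input and then simulate $M_0$ on the empty tape. Put $\Phi=\Phi_M$.

If $M_0$ halts, then $T(k)=O(k)$. Hence $\mathrm{GRID}_M$ is NP-hard, and so is $\mathrm{MIN}(\Phi)$.

If $M_0$ does not halt, no picture contains a room, so there are no runs. Eliminating the switches and chains takes $O(n^2)$ operations. Every component of the resulting graph $F$ is a tree or a cycle, and dynamic programming finishes within the same bound.

Alternatively, fix one variable on every cycle, first to $0$ and then to $1$. In both cases the remaining graph is a forest, so one graph cut minimizes it. Keep the better answer on each component.

**Proof of theorem 5.3.** We use Ladner's method of delayed diagonalization [20]. Suppose that membership of $k$ in a set $B$ can be decided in time polynomial in $k$. Let $\mathrm{GRID}[B]$ be GRID restricted to sizes in $B$. Take a machine $M$ that halts in polynomial time on $1^k$ for $k\in B$, and never halts for $k\notin B$. By theorem 5.1, both minimization problems for $\Phi_M$ are equivalent to $\mathrm{GRID}[B]$.

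Enumerate all algorithms with polynomial clocks, and all oracle algorithms with polynomial clocks. We define a stage function $\tau$, beginning with $\tau(1)=0$, and let $B=\{k:\tau(k)\text{ is even}\}$. To compute $\tau(k+1)$, spend $k$ steps searching, in a fixed order, for a witness of the following kind.

- If $\tau(k)=2j$, seek an instance of $\mathrm{GRID}[B]$ on which algorithm $j$ is wrong.
- If $\tau(k)=2j+1$, seek a formula on which oracle algorithm $j$, using $\mathrm{GRID}[B]$, decides satisfiability wrongly.

Compute the correct answers by exhaustive search. Discard any candidate whose verification needs a size greater than $k$. Increase $\tau$ by one if a witness is found, and leave it unchanged otherwise. Then $B$ is decidable in polynomial time, and a stage lasts forever only if it has no witness.

If an even stage lasts forever, then $B$ is cofinite and $\mathrm{GRID}[B]$ is tractable. If an odd stage lasts forever, then $B$ is finite, so satisfiability reduces to a tractable problem. Either event implies $\mathsf P=\mathsf{NP}$. Hence every stage ends, which proves (a).

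For (b), tractability says that some clocked algorithm is correct on every input. This is a $\Sigma^0_2$ statement. For hardness we reduce from the $\Sigma^0_2$-complete problem of deciding whether a recursively enumerable set $W$ is finite [21]. Keep the even stages as above, but end stage $2j+1$ when $k$ steps of the enumeration of $W$ have produced more than $j$ elements.

Every even stage still ends. If $W$ is finite, some odd stage lasts forever, so $B$ is finite and the prior is tractable. If $W$ is infinite, all stages are completed, so every clocked algorithm fails. The prior is computable from an index for $W$.

### 7.5 Proof of the one-channel dichotomy

A mixed difference does not depend on the order in which its variables are taken. This gives a fact that we use repeatedly:

$$\pi_{p,q}(A,B;z)\text{ depends on }z_r\text{ only if }r\text{ interacts with both }p\text{ and }q. \tag{3}$$

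**The tractable cases.** Expand the energy by inclusion–exclusion around the all-zero labeling. The term belonging to a set of pixels is a mixed difference over that set. It vanishes unless all these pixels interact with one another. If $S$ lies in a line, the energy is therefore a sum of independent chains of bounded range. This proves (a).

For (b), choose an origin in each coset of the group generated by $S$. Reverse the order of the labels at each pixel whose displacement from its origin has $\chi=-1$. All mixed differences along increasing pairs are now non-positive. The energy is therefore submodular on a product of chains [25], and it can be minimized in polynomial time [13]. The graph constructions are those of [15, 22, 23] in the pairwise case and of [18] in the binary case of order three.

From now on, suppose that $\Phi$ is firm and that $S$ does not lie in a line.

**Two directions.** Choose $u,v\in S$ spanning a parallelogram of largest area $|u\wedge v|$. The area is convex in each argument, so we may take both to be corners.

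If $\alpha u+\beta v\in S$, maximality gives $|\alpha|,|\beta|\le1$. The vectors $u+v$ and $u-v$ span twice the area, so they cannot both belong to $S$. Replacing $v$ by $-v$ if necessary, we obtain
$$S\cap(\mathbb Zu+\mathbb Zv)\subseteq\{\pm u,\ \pm v,\ \pm(u+v)\}. \tag{4}$$

If $u+v\in S$, it is also a corner. Indeed, write it as a convex combination of points $s\in S$ with positive coefficients. Maximality and strict convexity of the Euclidean ball give $u\wedge s=u\wedge v=s\wedge v$ for each of these points. Hence $s=u+v$.

Choose a linear function $h$, called the *height*, that is non-zero on $S$ and attains its maximum over $S$ only at $u$.

**Wires.** A *track* is a sequence of pixels $p_0,\ldots,p_l$ whose steps lie in $S$ and have positive height. We require that the first step, the last step, and at least one of every two consecutive steps be $u$. Non-consecutive pixels then differ in height by more than $h(u)$, so they do not interact.

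A *wire* consists of a track, a pair $A_i$ at each $p_i$, and a labeling $z$ of the pixels off the track, such that all the numbers
$$\pi_i=\pi_{p_{i-1},p_i}(A_{i-1},A_i;z)$$
are non-zero. By (3), the labels of the other track pixels do not affect $\pi_i$. The *sign* of the wire is $\prod_i\operatorname{sgn}(-\pi_i)$, and its *displacement* is $p_l-p_0$. We need two properties.

*Concatenation.* The numbers $\pi_i$ depend only on labels at heights strictly between $h(p_0)$ and $h(p_l)$. To see this, let a pixel $r$ off the track interact with $p_{i-1}$ and $p_i$. Then
$$h(r)\le h(p_{i-1})+h(u)\le h(p_l),$$
and equality throughout would force $r=p_l$. The lower bound is symmetric. Hence one wire can be attached after another whenever their end pairs agree. The displacements add and the signs multiply.

*Extension.* Take a path of at least two steps, all equal to the same corner. Fix the labels off the path and the pairs at its two ends. Then the inner pairs can be chosen so that all mixed differences along the path are non-zero.

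To do so, choose the pairs in order, using firmness. At the last inner pixel, the two neighbors each give a non-constant function on $L$, and we need a pair on which both functions differ. Such a pair exists for any non-constant functions $f,g$. Take $a,b$ with $f(a)\ne f(b)$. If $g(a)=g(b)$, take $c$ with $g(c)\ne g(a)$; then $(a,c)$ or $(b,c)$ works.

Fix a reference pair $O$. Call a wire *standard* if both its end pairs are $O$. The next lemma orients pairs of labels, an idea also used in [19]. Here it must be done using only wires that fit in the image.

**Lemma 7.3** *If standard wires with the same displacement always have the same sign, then $\Phi$ is regularizable.*

Proof: Let $Z$ be the set of displacements of standard wires, and let $\chi(\delta)$ be the sign belonging to $\delta\in Z$. By concatenation, $Z$ is closed under addition and $\chi$ is multiplicative. By extension, $2u\in Z$.

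Suppose that $h(s)>0$ and $\pi_{0,s}(A,B;z)\ne0$. Consider the track
$$-2u,\quad -u,\quad 0,\quad s,\quad s+u,\quad s+2u. \tag{5}$$
Keep the labels $z$ off this track. By extension, it carries a standard wire with $A$ at $0$ and $B$ at $s$. Thus $4u+s\in Z$.

It follows that $Z-Z$ is the group generated by $S$. The formula $\chi(\delta-\delta')=\chi(\delta)\chi(\delta')$ extends $\chi$ to a well-defined homomorphism on this group. In particular, $\chi(4u)=1$.

Given a pair $A$, take any wire with steps $u,u$ from $O$ to $A$, and any such wire from $A$ to $O$. Their concatenation has sign $1$. So all these wires have a common sign $\varepsilon(A)$. Reversing the pair $A$ negates $\varepsilon(A)$. Splitting (5) into its first two steps, its middle step and its last two steps gives
$$\operatorname{sgn}\big(-\pi_{0,s}(A,B;z)\big)=\chi(s)\,\varepsilon(A)\,\varepsilon(B) \tag{6}$$
whenever the mixed difference is non-zero. By symmetry, (6) also holds when $h(s)<0$.

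Write $a<b$ when $\varepsilon(a,b)=1$. Suppose that $a<b<c<a$. For any $B$ and $z$, the values of $\pi_{0,u}(\cdot,B;z)$ at $(a,b)$, $(b,c)$ and $(c,a)$ sum to zero. By (6), no two of them have opposite signs. Hence they all vanish, contradicting firmness. So $<$ is a linear order, and (6) gives the condition of definition 5.5.

**Lemma 7.4** *If two standard wires have the same displacement $\delta$ and opposite signs, then $\mathrm{MIN}(\Phi)$ is NP-hard.*

Proof: Let $\kappa=u+v$ if $u+v\in S$, and let $\kappa=0$ otherwise. Let $N$ be a large constant. Represent vertex $(i,j)$ of the $k\times k$ grid by the pixels
$$o^-_{ij}=i(\kappa+2Nu+\delta)+j(\kappa+Nv),\qquad o^+_{ij}=o^-_{ij}+\kappa.$$
Join $o^+_{ij}$ to $o^-_{i,j+1}$ by $N$ steps $v$. Join $o^+_{ij}$ to $o^-_{i+1,j}$ by $N$ steps $u$, then one of the two given wires, and then $N$ more steps $u$. Call these the vertical and horizontal connections.

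Within a connection, only consecutive pixels interact. Each connection stays within a distance independent of $N$ of the segment joining its ends. As $N$ grows, the directions of these segments tend to those of $u$ and $v$. So, for large $N$, distinct connections come within interaction range only near a common grid vertex. There the pixels have the forms
$$o^++tu,\qquad o^++tv,\qquad o^--tu,\qquad o^--tv\qquad(t\ge0).$$
By (4), the only interactions among them are between consecutive pixels of an arm, and between $o^-$ and $o^+$ if $\kappa\ne0$. Thus the whole network has only the intended interactions, and it contains no triangle.

Around each inserted wire, fix the finitely many off-track labels on which its mixed differences depend. Fix all other pixels outside the network to $0$. Assign the pair $O$ to each $o^-$. If $\kappa\ne0$, use firmness to assign to $o^+$ a pair that has a non-zero mixed difference with it. Then use extension to assign pairs along all the straight parts.

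By the concatenation property, the straight parts do not depend on which wire was inserted between them. We can therefore choose the sign of every horizontal connection independently.

Restrict each network pixel to its pair. Since there is no triangle of interactions, the result is a binary pairwise energy. Each of its couplings is a non-zero integer.

Now take a GRID instance. Scale it so that the absolute values of its coefficients, as a multilinear polynomial, sum to less than $1/2$. If $\kappa\ne0$, add data terms that turn the coupling between $o^-$ and $o^+$ into a penalty of at least $1/2$ for disagreement, after complementing one of them if necessary.

Going up each column, choose which state of each grid vertex represents $1$, so that the vertical connections have the required signs. Choose the inserted wires so that the horizontal connections do too. Tune all connections by lemma 6.1, and add the unary terms of the instance.

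After the connections are eliminated, the terms other than the disagreement penalties vary by less than $1/2$. So no minimizer has a disagreement. The minimum equals that of the GRID instance up to a known constant, and a translate of the construction fits in an image of side $O(k)$.

If $\Phi$ is not regularizable, lemma 7.3 supplies the two wires needed in lemma 7.4. This proves part (c) and completes the proof of theorem 5.6.

## Appendix: Summary of the construction of $\Phi_M$

Start with the automaton of lemma 7.2 and the arcs and conflicts of section 7.3.

| Object | Binary variables | Terms |
|---|---|---|
| A state at a pixel | one variable | none |
| An arc with $l$ conflicts | $l-1$ inner chain variables | none |
| A conflict between two arcs | two private variables $r,r'$ | $rr'\alpha,\ rr'\alpha',\ \bar r\bar r'\beta,\ \bar r\bar r'\beta'$ |

In the last row, $(\alpha,\alpha')$ and $(\beta,\beta')$ are the links assigned to that conflict in the two chains. A chain ends in the variable of its head for a positive arc, and in the complement of that variable for a negative arc. Every term takes only the values $0$ and $1$.

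## References

[1] F. Barahona. On the computational complexity of Ising spin glass models. *Journal of Physics A*, 15:3241–3253, 1982.

[2] R. Berger. The undecidability of the domino problem. *Memoirs of the American Mathematical Society*, 66, 1966.

[3] M. Blum and C. Hewitt. Automata on a 2-dimensional tape. In *Symposium on Switching and Automata Theory*, pages 155–160, 1967.

[4] M. Bodirsky and M. Grohe. Non-dichotomies in constraint satisfaction complexity. In *International Colloquium on Automata, Languages and Programming*, pages 184–196, 2008.

[5] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 23(11):1222–1239, 2001.

[6] D. Cohen, M. Cooper, P. Jeavons, and A. Krokhin. The complexity of soft constraint satisfaction. *Artificial Intelligence*, 170(11):983–1016, 2006.

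[7] T. Cubitt, D. Pérez-García, and M. Wolf. Undecidability of the spectral gap. *Nature*, 528:207–211, 2015.

[8] P. Fulla and S. Živný. On planar valued CSPs. *Journal of Computer and System Sciences*, 87:104–118, 2017.

[9] M. Garey and D. Johnson. The rectilinear Steiner tree problem is NP-complete. *SIAM Journal on Applied Mathematics*, 32(4):826–834, 1977.

[10] S. Geman and D. Geman. Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 6:721–741, 1984.

[11] J. P. Gollin and S. Wiederrecht. Structure and algorithms for graphs excluding grids with small parity breaks as odd-minors. arXiv:2304.04504, 2023.

[12] D. Gottesman and S. Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. *Theory of Computing*, 9:31–116, 2013.

[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

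[14] F. Harary. On the notion of balance of a signed graph. *Michigan Mathematical Journal*, 2:143–146, 1953.

[15] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25(10):1333–1336, 2003.

[16] J. Kari. Infinite snake tiling problems. In *Developments in Language Theory*, pages 67–77, 2002.

[17] V. Kolmogorov and R. Zabih. Computing visual correspondence with occlusions using graph cuts. In *International Conference on Computer Vision*, pages 508–515, 2001.

[18] V. Kolmogorov and R. Zabih. What energy functions can be minimized via graph cuts? *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 26(2):147–159, 2004.

[19] V. Kolmogorov and S. Živný. The complexity of conservative valued CSPs. *Journal of the ACM*, 60(2), 2013.

[20] R. Ladner. On the structure of polynomial time reducibility. *Journal of the ACM*, 22(1):155–171, 1975.

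[21] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[22] D. Schlesinger. Exact solution of permuted submodular MinSum problems. In *Energy Minimization Methods in Computer Vision and Pattern Recognition*, pages 28–38, 2007.

[23] D. Schlesinger and B. Flach. Transforming an arbitrary MinSum problem into a binary one. Technical Report TUD-FI06-01, Dresden University of Technology, 2006.

[24] J. Thapper and S. Živný. The complexity of finite-valued CSPs. *Journal of the ACM*, 63(4), 2016.

[25] D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.

[26] L. Valiant. Universality considerations in VLSI circuits. *IEEE Transactions on Computers*, 30(2):135–140, 1981.

[27] Tractability of planar counting problems is undecidable on small domains. Preprint, arXiv:2612.20631, 2026.
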